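# Convergence Time of Quantized Metropolis Consensus Against a Periodically Informed Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantized consensus with Metropolis rates on $n$ nodes when the network, undirected and connected at all times, is chosen by an adversary who inspects the system once every $\tau$ units of time. For initial values in a fixed range of width at least two and for $1\le\tau\le n^2$, we show that the worst-case expected convergence time is $n^2\exp\big(\Gamma+O(\sqrt{\Gamma\log(2+\Gamma)})\big)$ up to a factor of $\log n$, where
$$\Gamma=n\,\operatorname{arsinh}\frac{n}{2\tau}-\sqrt{n^2+4\tau^2}+2\tau .$$
In particular, it is $n!\,e^{O(\sqrt n\log n)}$ for $\tau=1$, and $n^{2+\beta/4+o(1)}$ for $\tau=n^2/(\beta\log n)$ with $\beta>0$ fixed. No other edge rates give a smaller leading exponent, provided they sum to at most one at each node and do not react to events between inspections.

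## I. Introduction

In the quantized consensus problem [1], agents holding integers make pairwise exchanges until their values differ by at most one. Guarantees for this problem on time-varying networks treat the sequence of graphs as given in advance. Yet the links of a network may well depend on the state of the agents, because the agents move according to their values or because an attacker monitors them. This raises a quantitative question: *how often must the network see the state in order to slow the protocol down, and how much delay can it cause?*

For sequences of connected graphs given in advance, polynomial convergence was established in [2]. Building on the static analysis of [3], Başar, Etesami and Olshevsky [4] proved that activating edges at Metropolis rates gives expected convergence time $O(n^2\log^2n)$. Their proof reduces consensus to the meeting of two random walkers. Random walks on such sequences are also studied in [5]–[7]. The strongest of these results for our purposes are due to Shimizu and Shiraga [7], who obtain $O(n^2)$ mixing, hitting and coalescing times for the lazy Metropolis walk. These bounds require the graphs to be independent of the walkers over a window of length at least of order $n^2$. In a much shorter window a meeting can be a rare event, and they give no estimate of its probability.

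Adversaries with outdated information have been considered for radio broadcast [8] and for majority-based agreement [9]. Gaussian bounds for walks with time-dependent conductances appear in [10], [11], under geometric assumptions that arbitrary rewiring does not preserve. We know of no earlier bound for quantized consensus in terms of how often the adversary is informed.

In this paper, we answer the question with the exact leading term in the exponent. The graph may change arbitrarily between inspections. Nevertheless, to leading order, the adversary can do no better than to place two disagreeing nodes at the ends of a path at each inspection. For a fixed range of values, convergence is polynomial exactly when $\tau=\Omega(n^2/\log n)$, and it is quadratic up to logarithmic factors exactly when $\tau=\Omega(n^2/\log\log n)$.

The main work is a lower bound on the transition probabilities of the Metropolis walk over an arbitrary sequence of connected graphs, with the same large-deviation rate as a static path. It follows Nash's idea [12] of differentiating the logarithm of the heat kernel, applied here to a moving band of values. It also needs a sharp nonlinear energy inequality for Metropolis weights. The shortest-path estimate behind the known hitting time bound [13] loses a constant factor, which here would be lost in the exponent.

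Section II describes the model. Section III proves the energy inequality on a fixed graph. Section IV applies it to time-varying graphs and proves the main result, Theorem IV.7. Section V lists some open questions.

**Notation:** In a graph $\mathcal G=(V,\mathcal E)$, node $v$ has neighbor set $N(v)$ and degree $d(v)$. We put $N[v]=N(v)\cup\{v\}$ and $d^*(S)=\max_{v\in S}d(v)$. For $f:V\to\mathbb R$, we write $\operatorname{osc}f=\max f-\min f$. To *truncate* a number to an interval is to replace it by the nearest point of the interval. Logarithms are natural, and $C$ denotes an absolute constant.

## II. Problem Formulation

### A. Quantized Metropolis dynamics with an informed adversary

All graphs are simple and undirected. The Metropolis rate of an edge $\{v,w\}$ is
$$\lambda_{vw}=\frac1{\max\{d(v),d(w)\}},$$
and $\lambda_{vw}=0$ for other pairs. The rates at any node sum to at most one.

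Each of $n\ge3$ nodes holds an integer. Edges are activated by independent Poisson clocks running at the Metropolis rates of the current graph. When an edge with unequal values is activated, one unit passes from the larger value to the smaller. *Consensus* is reached when all values differ by at most one.

**Definition II.1.** A *schedule* on a bounded time interval is a piecewise constant family $\mathcal G(t)$ of connected graphs on $V$, with finitely many pieces. An *adversary with period $\tau$* sees the entire history of the process at each time $k\tau$, $k=0,1,\dots$, and then chooses the schedule on $[k\tau,(k+1)\tau)$. We denote by $T(n,\tau,K)$ the supremum of the expected time to consensus over all such adversaries and all initial values of oscillation at most $K$.

The model of [4] corresponds to an adversary who never inspects the system after time $0$. There the graph changes at integer times, so letting each new graph depend on the current values gives an adversary with period $1$.

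### B. The rate function

For $a\ge0$ let
$$I(a)=\max_{\theta}\{a\theta-\cosh\theta+1\}=\int_0^a\operatorname{arsinh}y\,dy. \tag{1}$$
The exponent in the abstract is
$$\Gamma=2\tau I\Big(\frac n{2\tau}\Big)=\max_\theta\{\theta n-2\tau(\cosh\theta-1)\}, \tag{2}$$
where the maximum is attained at $\sinh\theta=n/(2\tau)$. Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives
$$I(ca)\le c^2I(a)\qquad(c\ge1). \tag{3}$$

We write $M=n^2/\tau$ throughout. For $1\le\tau\le n^2$,
$$\frac18\le\frac{\sqrt M}{8}\le\Gamma\le\frac M4. \tag{4}$$
The upper bound follows from $\cosh\theta-1\ge\theta^2/2$. For the lower bound, take $\theta=1/(4\sqrt\tau)$ in (2) and use $\cosh\theta-1\le\theta^2$, which holds for $|\theta|\le4/3$. Moreover, $\Gamma\sim M/4$ when $\tau/n\to\infty$, and $\Gamma=n\log n-n+O(1)$ when $\tau=1$.

## III. An Energy Inequality over Static Networks

In this section $\mathcal G$ is a fixed connected graph on $n\ge2$ nodes. We show that, for a class of convex energies, a given potential difference is cheapest to sustain on a path. The first step is a combinatorial statement that turns local bounds on a function into a bound on its oscillation.

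**Lemma III.1.** Let $\eta\in[0,1]$. Suppose that $f:V\to\mathbb R$ satisfies, for every node $v$ and every $A\subseteq N(v)$,
$$\Big|\sum_{w\in A}(f_w-f_v)\Big|\le2(1-\eta)|A|+\eta\,d^*(A\cup\{v\}). \tag{5}$$
Then $\operatorname{osc}f\le2(n-1)$.

*Proof.* Suppose that $\operatorname{osc}f>2(n-1)$. We find a level with few nodes near it, and then show that no edge can cross this level.

*Step 1: choice of the level.* Number the nodes so that $f_1\le\dots\le f_n$, and put $u_i=f_i-2i$. Then $u_1<u_n$. Choose $c\in(u_1,u_n)$ such that the sums $U_p=\sum_{i\le p}(u_i-c)$, $0\le p\le n$, are distinct. Since $U_1<U_0$ and $U_{n-1}<U_n$, their minimum is attained at some $p$ with $1\le p\le n-1$. Put $s=c+2p+1$. For all $k\ge 1$ for which the sums are defined,
$$\sum_{i=1}^k(f_{p+i}-s)=U_{p+k}-U_p+k^2>k^2,\qquad \sum_{i=1}^k(s-f_{p+1-i})=U_{p-k}-U_p+k^2>k^2 .$$
Thus $s$ splits $V$ into two nonempty *sides*. Writing $\delta_v=|f_v-s|$ and $\delta(S)=\sum_{v\in S}\delta_v$, we have
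$$\delta(S)>|S|^2\quad\text{for every nonempty }S\text{ contained in one side.} \tag{6}$$

*Step 2: an initial set.* Call a node a *border node* if it has a neighbor on the other side. Let $z$ be a border node of largest degree $D$, and let $q\ge1$ be its number of neighbors on the other side. These neighbors are border nodes too. Applying (5) and (6) to them gives $q\delta_z+q^2<2(1-\eta)q+\eta D$. Hence
$$1<\delta_z<(1-\eta)(2-q)+\eta(D/q-q). \tag{7}$$
As $2-q\le1$, this forces $\eta>0$ and $D/q-q>1$.

Let $S_0$ consist of $z$ and its neighbors on its own side. Its size $k=D+1-q$ is therefore at least $3$. By (5) and (7),
$$\delta(S_0)\le k\delta_z+2(1-\eta)(k-1)+\eta d^*(S_0)\le(1-\eta)(3k-2)+\eta\big[k(D/q-q)+d^*(S_0)\big].$$
We have $3k-2\le k^2$. We also have $D/q\le k$, since $kq\ge k+q-1=D$. Consequently
$$0<\delta(S_0)-k^2\le\eta\,\big(d^*(S_0)-kq\big).$$
It follows that $d^*(S_0)>kq\ge D$, and that $S=S_0$ satisfies
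$$\delta(S)-|S|^2\le\eta\,\big(d^*(S)-|S|\big). \tag{8}$$

*Step 3: enlarging the set.* Among the sets on the side of $z$ that contain $S_0$, induce a connected subgraph and satisfy (8), let $S$ be a largest one. Now write $k=|S|\ge 3$, and let $x\in S$ have degree $d=d^*(S)$. Since $d>D$, the node $x$ is not a border node, so $S'=S\cup N[x]$ lies on the same side. By (6) and (8), $d>k$, and so $d\ge4$. Put
$$j=|N[x]\cap S|\ge2,\qquad r=|S'\setminus S|=d+1-j\ge2 .$$

By (8), and by (6) applied to $S\setminus N[x]$ if that set is nonempty,
$$\delta(N[x]\cap S)\le k^2+\eta(d-k)-(k-j)^2 .$$
By (5) with $A=N(x)\cap S$, we have $j\delta_x\le\delta(N[x]\cap S)+2(1-\eta)(j-1)+\eta d$. Together these give
$$\delta_x\le2k-j+2(1-\eta)+\eta\,\frac{2d-k}{j}.$$
By (5) with $A=N(x)\setminus S$, we have $\delta(S')\le\delta(S)+r\delta_x+2(1-\eta)r+\eta d^*(S')$. Substituting, and using $j+r=d+1$, we obtain
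$$\delta(S')-|S'|^2\le\eta\big(d^*(S')-|S'|\big)+\eta r\Big(\frac dr+\frac{2d-k}j-d\Big)+(1-\eta)r(3-d).$$
The last term is nonpositive. So is the middle one:

- if $j,r\ge3$, then $d/r+(2d-k)/j\le d/3+2d/3=d$;
- if $j=2$, then $d/r=d/(d-1)\le4/3<k/2$;
- if $r=2$, then $(2d-k)/j=(2d-k)/(d-1)\le2\le d/2$.

Thus the larger connected set $S'$ satisfies (8), a contradiction. ∎

**Theorem III.2.** Let $\Psi$ be an even $C^2$ function with $\Psi(0)=0$, whose derivative $\psi$ is convex and strictly increasing on $[0,\infty)$. Then every $f:V\to\mathbb R$ satisfies
$$\sum_{\{v,w\}\in\mathcal E}\lambda_{vw}\Psi(f_v-f_w)\ \ge\ \frac{n-1}2\,\Psi\Big(\frac{\operatorname{osc}f}{n-1}\Big). \tag{9}$$
For $n\ge3$, equality holds for linear functions on a path.

*Proof.* Fix nodes $x\neq y$. For $W>0$, let $E(W)$ be the minimum of the left side of (9) subject to $f_x=0$ and $f_y=W$. Truncation to $[0,W]$ does not increase the energy, so there is a minimizer $f$ with values in $[0,W]$.

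Orient each edge toward its endpoint with larger $f$, and give it the current $\lambda_{vw}\psi(|f_w-f_v|)$. By optimality, current is conserved at all nodes other than $x$ and $y$. The nonzero currents form an acyclic flow from $x$ to $y$, of some strength $J>0$. This flow decomposes into paths, so the total current entering any node, and the total current leaving it, are each at most $J$.

Define $\theta>0$ by $\psi(\theta)=2J$, and put $\eta=\psi(\theta)/(\theta\psi'(\theta))\in(0,1]$. Since $\psi$ lies above its tangent at $\theta$,
$$\frac{2\xi}\theta\le2(1-\eta)+\eta\,\frac{\psi(\xi)}J\qquad(\xi\ge0).$$
Apply this with $\xi=f_w-f_v$ to the nodes $w\in A\subseteq N(v)$ with $f_w>f_v$. The corresponding values $\psi(\xi)$ sum to at most $J\,d^*(A\cup\{v\})$, because $1/\lambda_{vw}\le d^*(A\cup\{v\})$. The same argument applies to the nodes with $f_w<f_v$. Hence $2f/\theta$ satisfies (5), and Lemma III.1 gives $W\le\theta(n-1)$. Equivalently,
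$$J\ge\tfrac12\,\psi\big(W/(n-1)\big).$$

For any $g:V\to\mathbb R$, conservation of current gives $\sum_{\mathcal E}\lambda_{vw}\psi(f_w-f_v)(g_w-g_v)=J(g_y-g_x)$. By convexity of $\Psi$, it follows that for $W'>W$,
$$E(W')-E(W)\ge J\,(W'-W)\ge\tfrac12\,\psi\big(W/(n-1)\big)(W'-W).$$
Summing over increasingly fine partitions yields $E(W)\ge\frac12\int_0^W\psi(\xi/(n-1))\,d\xi$, which proves (9). On a path with $n\ge3$ all rates equal $1/2$, which gives the equality case. ∎

**Remark III.3.** We use two cases. With $\Psi(\xi)=\xi^2$, all effective resistances for the conductances $\lambda_{vw}$ are at most $2(n-1)$. With $\Psi=\cosh-1$, (9) and (1) give, for all $a\ge0$,
$$(n-1)I(a)+2\sum_{\{v,w\}\in\mathcal E}\lambda_{vw}\big(\cosh(f_v-f_w)-1\big)\ge a\operatorname{osc}f. \tag{10}$$

Our next lemma is a version of (10) that counts only the nodes whose values lie strictly inside a band. Some care is needed, because nodes outside the band still contribute to the degrees.

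**Lemma III.4.** Let $a,L>0$ and $\ell=\log(2+anL)$. Suppose that $g:V\to[0,L]$ takes both of the values $0$ and $L$, and let $m$ be the number of nodes with $0<g_v<L$. Then
$$mI(a)+2\sum_{\{v,w\}\in\mathcal E}\lambda_{vw}\big(\cosh(g_v-g_w)-1\big)\ge a(L-4\ell).$$

*Proof.* We may assume $L>4\ell$. An edge with $|g_v-g_w|\ge\ell$ would alone contribute at least $(e^\ell-2)/n=aL$, so we may also assume that there is no such edge.

Take a shortest path from $\{g=0\}$ to $\{g=L\}$. Its interior nodes lie in a single component $H$ of the subgraph induced by $\{0<g<L\}$. This component contains a node with $g<\ell$ and a node with $g>L-\ell$. Let $f$ be the restriction of $g$ to $H$, truncated to $[2\ell,L-2\ell]$, so that $\operatorname{osc}f=L-4\ell$.

If $f_v\ne f_w$ on an edge of $H$, then $g_v,g_w\in(\ell,L-\ell)$. All neighbors of $v$ and $w$ then belong to $H$, so the edge has the same Metropolis rate in $H$ as in $\mathcal G$. Since $|f_v-f_w|\le|g_v-g_w|$, the claim follows from (10) applied to $H$ and $f$. ∎

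## IV. Convergence Time over Dynamic Networks

Conditionally on the past, the schedule within a period is deterministic. We therefore work with a fixed schedule until Section IV-D.

### A. Preliminary Definitions and Relevant Results

Let $\mathcal L(t)$ be the Laplacian of $\mathcal G(t)$ with weights $\lambda_{vw}(t)$. The *Metropolis walk* has generator $-\mathcal L(t)$. Its transition matrices $P_{s,t}$ are doubly stochastic. We use the two processes of [4], in the following form.

**Definition IV.1.** Place a token on each node, and let the two tokens on an edge swap whenever it is activated. The *original process* is the motion of two given tokens, which *meet* when an edge joining them is activated. The *virtual process* consists of two independent walks with generator $-\mathcal L(t)$, which *meet* when they occupy the same node. We write $p^{\rm o}_t(x,y)$ and $p^{\rm v}_t(x,y)$ for the probabilities of meeting by time $t$ when starting from $x$ and $y$. In particular, $p^{\rm v}_t(x,x)=1$.

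The next lemma is a finite-time form of the comparison made in [4].

**Lemma IV.2.** For any symmetric edge rates and any $x\ne y$, we have $\frac12p^{\rm v}_t(x,y)\le p^{\rm o}_t(x,y)\le p^{\rm v}_t(x,y)$.

*Proof.* Consider a pair of walkers $(X,Y)$ whose jumps onto each other are suppressed, and put $\Lambda=\int_0^t\lambda_{X_sY_s}(s)\,ds$. Up to the meeting, the original process is this pair killed at rate $\lambda_{XY}$, and the virtual process is this pair killed at rate $2\lambda_{XY}$. Hence $p^{\rm o}_t=\mathbb E(1-e^{-\Lambda})$ and $p^{\rm v}_t=\mathbb E(1-e^{-2\Lambda})$. Finally, $1-e^{-\Lambda}\le1-e^{-2\Lambda}\le2(1-e^{-\Lambda})$. ∎

### B. Spreading of a Single Walker

On a long static path, a walk started at one end reaches distance $at$ at time $t$ with probability roughly $e^{-tI(a)}$. We now show that, under every schedule, about $at$ nodes are reached at no greater exponential cost.

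**Theorem IV.3.** Let $a,L>0$ and $\ell=\log(2+anL)$. For every schedule on $[0,t]$ and every node $x$,
$$\#\Big\{v:\ P_{0,t}(x,v)\ge\frac{e^{-L-tI(a)}}n\Big\}\ \ge\ \min\Big\{n,\ \frac{at(L-4\ell)-n}{L+1}\Big\}.$$

*Proof.* Put $z_v(s)=ne^{L+sI(a)}P_{0,s}(x,v)$. We must bound the number $N$ of nodes with $z_v(t)\ge1$. By double stochasticity, $\min_vz_v(s)$ is nondecreasing. So either $N=n$, or $\min_vz_v(s)<1$ for all $s\le t$. Assume the latter, and note that $\max_vz_v(s)\ge e^L$ at all times.

Define a concave function $F$ on $[0,\infty)$ by
$$F(0)=0,\qquad F'(z)=\min\{1,\ 1/z,\ e^L/z^2\}.$$
Then $F\le1$ on $[0,1]$, and $F\le L+2$ everywhere. Except at the switching times,
$$\frac d{ds}\sum_vF(z_v)=I(a)\sum_vz_vF'(z_v)+\sum_{\{v,w\}\in\mathcal E(s)}\lambda_{vw}(s)\,(z_v-z_w)\big(F'(z_w)-F'(z_v)\big).$$
All terms on the right are nonnegative.

Let $e^{g_v}$ be the truncation of $z_v$ to $[1,e^L]$. Then $g$ takes both of the values $0$ and $L$, and $z_vF'(z_v)=1$ whenever $0<g_v<L$. Since $F'$ is nonincreasing,
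$$(z_v-z_w)\big(F'(z_w)-F'(z_v)\big)\ge(e^{g_v}-e^{g_w})(e^{-g_w}-e^{-g_v})=2\big(\cosh(g_v-g_w)-1\big).$$
By Lemma III.4, the derivative is at least $a(L-4\ell)$, whatever the current graph is. Integrating gives
$$at(L-4\ell)\le\sum_vF(z_v(t))\le n+(L+1)N. \qquad\blacksquare$$

### C. Meeting Within One Period

Once each of two walkers has spread over more than half of the nodes, the two sets overlap. Asking the walkers to coincide at a single instant would cost a further factor of $n$, which would change the polynomial exponent of the convergence time. The following lemma avoids this loss.

**Lemma IV.4.** For every schedule on $[0,s]$ with $0<s\le n^2$, and every $S\subseteq V$,
$$\sum_{x,y\in S}p^{\rm v}_s(x,y)\ge\frac s2\Big(\frac{|S|}n\Big)^4 .$$

*Proof.* Let $Z$ be the time that two independent walks spend together during $[0,s]$. By the Cauchy–Schwarz inequality,
$$\sum_{x,y\in S}\mathbb E_{x,y}Z=\int_0^s\sum_v\Big(\sum_{x\in S}P_{0,r}(x,v)\Big)^2dr\ge\frac{s|S|^2}n. \tag{11}$$
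By the Markov property and double stochasticity,
$$\sum_{x,y\in V}\mathbb E_{x,y}Z^2=2\int_0^s\!\int_0^{s-u}\|P_{r,r+u}\|_F^2\,dr\,du,$$
where $\|\cdot\|_F$ is the Frobenius norm.

Write $P_{r,r+u}=\prod_ie^{-u_i\mathcal L_i}$ with $\sum_iu_i=u$. Hölder's inequality for Schatten norms [14] states that $\|\prod_iA_i\|_F\le\prod_i(\operatorname{tr}|A_i|^{p_i})^{1/p_i}$ whenever $\sum_i1/p_i=1/2$. Taking $p_i=2u/u_i$, and then using the weighted arithmetic–geometric mean inequality, we get
$$\|P_{r,r+u}\|_F^2\le\prod_i\big(\operatorname{tr}e^{-2u\mathcal L_i}\big)^{u_i/u}\le\frac1u\int_r^{r+u}\operatorname{tr}e^{-2u\mathcal L(q)}\,dq .$$
For fixed $u$ and $q$, the values of $r$ with $q\in[r,r+u]$ form a set of measure at most $u$. Therefore
$$\sum_{x,y\in V}\mathbb E_{x,y}Z^2\le s^2+2\int_0^s\!\int_0^\infty\big(\operatorname{tr}e^{-2u\mathcal L(q)}-1\big)\,du\,dq=s^2+\int_0^s\operatorname{tr}\mathcal L(q)^+\,dq,$$
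where $\mathcal L^+$ is the pseudoinverse.

The effective resistance between $v$ and $w$ is $\mathcal L^+_{vv}+\mathcal L^+_{ww}-2\mathcal L^+_{vw}$, and its sum over unordered pairs is $n\operatorname{tr}\mathcal L^+$. By Remark III.3, $\operatorname{tr}\mathcal L^+\le(n-1)^2$. The second moments thus sum to at most $2sn^2$. Combining this with (11) and the Cauchy–Schwarz inequality,
$$\sum_{x,y\in S}\mathbb P_{x,y}(Z>0)\ge\frac{(s|S|^2/n)^2}{2sn^2},$$
which proves the claim. ∎

**Proposition IV.5.** Let $1\le\tau\le n^2$. For every schedule on $[0,\tau]$ and all $x\ne y$,
$$p^{\rm o}_\tau(x,y)\ge\exp\Big(-\Gamma-C\sqrt{\Gamma\log(2+\Gamma)}\Big).$$

*Proof.* For $0<\epsilon\le1/4$, set
$$t=\frac\tau{1+\epsilon},\qquad a=(1+\epsilon)^3\frac n{2\tau},\qquad B=\frac M\epsilon\ge4,\qquad L=\frac{25}\epsilon\log B .$$
Since $an\le M$, we have $\ell\le\log(2+25B\log B)\le4\log B$. Hence $\epsilon L\ge5\ell+3$. Together with $at=(1+\epsilon)^2n/2$, this gives
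$$\frac{at(L-4\ell)-n}{L+1}\ge\frac{(1+\epsilon)n}2 .$$

Put $\rho=e^{-L-tI(a)}$. Applying Theorem IV.3 to $x$ and to $y$, we find a set $S$ of at least $\epsilon n$ nodes on which both $P_{0,t}(x,\cdot)$ and $P_{0,t}(y,\cdot)$ are at least $\rho/n$. Now apply Lemma IV.4 to the remaining interval, whose length is at least $\epsilon\tau/2$, and then Lemma IV.2:
$$p^{\rm o}_\tau(x,y)\ge\frac12\cdot\frac{\rho^2}{n^2}\cdot\frac{\epsilon^5\tau}4=\frac{\rho^2\epsilon^5}{8M}.$$

By (3), $2tI(a)\le(1+\epsilon)^6\Gamma\le(1+12\epsilon)\Gamma$. Thus
$$-\log p^{\rm o}_\tau(x,y)\le\Gamma+12\epsilon\Gamma+O(\epsilon^{-1}\log B).$$
Choose $\epsilon=\min\{1/4,\sqrt{\log(2+\Gamma)/\Gamma}\}$. By (4), $\Gamma\ge1/8$ and $\log B=O(\log(2+\Gamma))$, so both error terms are $O(\sqrt{\Gamma\log(2+\Gamma)})$. ∎

The matching estimate on the path holds for more general rates. Its proof uses Davies' method of exponential weights [15].

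**Lemma IV.6.** Give the path $1,\dots,n$ any deterministic, piecewise constant, symmetric edge rates that sum to at most one at each node. For all $\theta,t>0$,
$$p^{\rm o}_t(1,n)\le2(1+e^\theta)\exp\big(-\theta n+2t(\cosh\theta-1)\big).$$

*Proof.* Let $X$ and $Y$ be independent walks started at $1$ and $n$. They are exchangeable after they meet, so Lemma IV.2 gives $p^{\rm o}_t(1,n)\le2\,\mathbb P(X_t\ge Y_t)$.

A nearest-neighbor walk in continuous time is stochastically monotone in its starting point. The probability $\mathbb P(X_t\ge Y_t)$ can therefore only increase if we draw $X_0-1$ and $n-Y_0$ independently from the law $e^{-2\theta k}/Q$ on $\{0,\dots,n-1\}$, where $Q$ is the normalizing constant. With this initialization, put
$$u_i(t)=e^{\theta(i-1)}\mathbb P(X_t=i),\qquad w_i(t)=e^{\theta(n-i)}\mathbb P(Y_t=i).$$
Then $\|u(0)\|_2^2=\|w(0)\|_2^2=1/Q$, and
$$\frac d{dt}\|u\|_2^2=2\sum_{i<n}\lambda_{i,i+1}\big(2u_iu_{i+1}\cosh\theta-u_i^2-u_{i+1}^2\big)\le2(\cosh\theta-1)\|u\|_2^2 .$$
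The same inequality holds for $w$. Hence
$$\mathbb P(X_t\ge Y_t)=\sum_{k=0}^{n-1}e^{-\theta(n-1+k)}\sum_{i=1}^{n-k}u_{i+k}w_i\le e^{-\theta(n-1)+2t(\cosh\theta-1)}\,\frac1Q\sum_{k=0}^{n-1}e^{-\theta k}.$$
The last sum is at most $(1+e^{-\theta})Q$, and the claim follows. ∎

### D. Convergence Time Against the Adversary

We can now state and prove the main result.

**Theorem IV.7.** There is an absolute constant $C$ such that, for all $n\ge3$, $K\ge2$ and $1\le\tau\le n^2$,
$$n^2\,e^{\Gamma-C\log(2+\Gamma)}\ \le\ T(n,\tau,K)\ \le\ Kn^2\log n\cdot e^{\Gamma+C\sqrt{\Gamma\log(2+\Gamma)}}.$$
The lower bound is achieved by an adversary who uses a single path in each period. It remains valid if the Metropolis rates are replaced by any symmetric, piecewise constant edge rates that sum to at most one at each node and are determined at the start of each period.

*Proof.* For the upper bound we follow the reduction in [4]. Let each token carry the value of the node it occupies. An activation between values that differ by at most one leaves the value of each token unchanged. Any other activation gives both tokens values strictly between their old ones.

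Suppose that the oscillation is at least two and does not decrease over some time interval. Then one token has held the maximum throughout, another has held the minimum throughout, and these two have not met. So the oscillation has dropped by the time every pair of tokens has met.

Let $p$ be the lower bound in Proposition IV.5. Given the past, a fixed pair of tokens meets in the next period with probability at least $p$. Counting from any inspection, the probability that some pair has not met after $k$ periods is at most $n^2e^{-pk}$. The expected number of periods until all pairs have met is therefore at most $1+(1+2\log n)/p$. At most $K-1$ drops are needed, so
$$T(n,\tau,K)=O\big(K\tau\,p^{-1}\log n\big).$$
Since $\tau\le n^2$ and $\Gamma\ge1/8$, the upper bound follows.

For the lower bound, start with one value $2$, one value $0$, and all other values $1$. Consensus occurs exactly when the tokens carrying $2$ and $0$ meet. At each inspection, the adversary chooses a path with these tokens at its ends. Let $T_0$ be the resulting expected convergence time.

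Apply Lemma IV.6 with $t=\tau$ and $\sinh\theta=n/(2\tau)$, so that $e^\theta\le1+n/\tau$. Each period produces a meeting with conditional probability at most $(4+2n/\tau)e^{-\Gamma}\le6Me^{-\Gamma}$. Hence
$$T_0+\tau\ge\frac{\tau e^\Gamma}{6M}.$$
Next apply the lemma with $t=\tau/32$ and $\theta=4/n$. The probability of a meeting by time $\tau/32$ is at most $2(1+e^{4/3})e^{-3}<1/2$, so $\tau\le64T_0$. It follows that $T_0\ge n^2e^\Gamma/(390M^2)$. By (4), $M\le64\Gamma^2$, which completes the proof. Only Lemma IV.6 was used here, so the lower bound holds for all the rates described in the statement. ∎

If $\tau>n^2$, an adversary with period $\tau$ is also one with period $\tau/\lceil\tau/n^2\rceil\in[n^2/2,n^2]$. In that range, therefore, $T(n,\tau,K)=O(Kn^2\log n)$.

**Corollary IV.8.** Fix $K\ge2$, let $\tau=\tau(n)\ge1$, and let $n\to\infty$.

1. If $\tau=1$, then $T=n!\,e^{O(\sqrt n\log n)}$.
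2. If $\tau\sim n^2/(\beta\log n)$ for a fixed $\beta>0$, then $T=n^{2+\beta/4+o(1)}$.
3. $T\le n^{O(1)}$ if and only if $\tau=\Omega(n^2/\log n)$.
4. $T\le n^2(\log n)^{O(1)}$ if and only if $\tau=\Omega(n^2/\log\log n)$.

*Proof.* Parts 1 and 2 follow from Theorem IV.7 and the asymptotics in Section II-B. For parts 3 and 4 we may assume $\tau\le n^2$. By the theorem, the two bounds on $T$ are equivalent to $\Gamma=O(\log n)$ and $\Gamma=O(\log\log n)$, respectively. Either condition forces $\tau/n\to\infty$ by (4), and then $\Gamma\sim M/4$. The converse implications follow from $\Gamma\le M/4$. ∎

Finally, we consider an adversary who watches continuously but with a delay, as in [8]. An *adversary with delay $\tau$* chooses $\mathcal G(t)$ from the history up to time $\max\{0,t-\tau\}$. Such an adversary also has period $\tau$, so our upper bounds apply. We obtain a lower bound with a weaker constant in the exponent.

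**Proposition IV.9.** For $K\ge2$, some adversary with delay $\tau$ forces an expected convergence time of at least $\tau\big(\tfrac14e^{\Gamma/41}-1\big)$ for the quantized Metropolis dynamics. Consequently, parts 3 and 4 of Corollary IV.8 also hold for adversaries with delay $\tau$.

*Proof.* Use the same initial values as above, and put $r=\lfloor(n-2)/6\rfloor$. In the first period, the two special tokens are at the ends of a path. At time $k\tau$ with $k\ge1$, the adversary knows their positions at time $(k-1)\tau$. Consider the two sets of nodes within distance $r$ of these positions along the previous path. The new path begins with one set and ends with the other. If the sets intersect, the new path is arbitrary.

Call a period *good* if neither token moves farther than $r$ from where it began the period. By induction, as long as all periods are good, the tokens begin each period among the first and the last $2r+1$ nodes, and they stay among the first and the last $3r+1$ nodes. These last two sets are disjoint, so the tokens do not swap with each other, and the next two sets chosen by the adversary are disjoint as well.

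Within a period, each token moves as a rate-one simple random walk on $\mathbb Z$ folded onto the path. Folding does not increase distances, and $r+1\ge n/9$. By Doob's inequality for the exponential martingale, and then by (3), a period fails to be good with conditional probability at most
$$4e^{-\tau I(n/(9\tau))}\le4e^{-2\Gamma/81}\le 4e^{-\Gamma/41}.$$
This proves the lower bound. For $1\le\tau\le n^2$, (4) gives $\tau\ge n^2/(64\Gamma^2)$, so the thresholds follow as in Corollary IV.8. ∎

## V. Conclusion

We have determined the leading exponent of the slowdown that a periodically informed adversary can impose on quantized Metropolis consensus with a fixed range of values. Rebuilding a path at each inspection is optimal for the adversary at this level of precision. The Metropolis rates are in turn optimal among symmetric rates that sum to at most one at each node and do not react to events within a period.

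For an adversary with delay $\tau$, we have located the thresholds but not the constant in the exponent, and finding it remains open. It would also be interesting to close the lower-order gap in Theorem IV.7. Our lower bound does not cover activation rates that react to the current values, and we do not know how much such rates can gain.
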